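\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{tr}

\title{From dimension counting to uniqueness:\\
the sharp identifiability threshold for $k$-DPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a generic kernel can be identified from its $k$-DPP on
$N$ items. Hino and Yano bounded the dimension of the null space of the
score from below by $N(N+1)/2-\binom Nk+1$. We show that the generic
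dimension is exactly the larger of this number and one, and we prove a
global converse to their theorem. If $\binom Nk\ge N(N+1)/2$, that is, if
$N\ge7$ and $3\le k\le N-3$, then a generic positive definite kernel is
determined by its $k$-DPP, among all kernels, up to scale and sign
similarity. The same holds in the model of kernels of rank at most $r$,
for every $r>k$. The kernel error is bounded by a multiple of the total
variation error, and the maximum likelihood estimator is asymptotically
normal.
\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A determinantal point process (DPP~\cite{KT12}) selects a diverse subset
of $N$ items by weighting each subset with a principal minor of a kernel
$L$. Its fixed-size version, the $k$-DPP~\cite{KT11}, retains only the
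ratios of the minors of order $k$. The full DPP determines $L$ up to sign
similarity~\cite[Theorem~4.1]{Kul12}, and the magnitudes of the entries
can be read from the minors of orders one and two. A $k$-DPP with
$k\ge3$ reports neither order, so it is unclear how much of a fitted
kernel is determined by the distribution.

Hino and Yano~\cite{HY26} analyzed this question through the score.
Their main theorem states that, at every positive definite $L$, the
space $V_k(L)$ of directions with vanishing score satisfies
\begin{equation}
\dim V_k(L)\ \ge\ \frac{N(N+1)}2-\binom Nk+1 .
\label{eq:HY}
\end{equation}
This gives directions other than scaling when $\binom Nk<N(N+1)/2$. For
the remaining pairs $(N,k)$ the bound carries no information.

Other identifiability results use different data. The Fisher information
of the full DPP is analyzed in~\cite{BMRU17}. Conditioning on an upper
bound for the cardinality, which preserves the small minors, is treated
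for nonsymmetric kernels in~\cite{GL26}. Kernels of rank $k$ give
projection DPPs and the squared Grassmannian~\cite{DFRS24}. In rigidity
theory, the volumes of \emph{all} $k$-simplices of a generic point
configuration are known to determine it locally, under mild dimension
conditions~\cite{LNPR25,CJT25}. A $k$-DPP records only the simplices
through one vertex, namely the origin of a Gram representation of $L$.

The question left open by \eqref{eq:HY} is whether a shortage of minors
is the only obstruction to identifiability. We show that for generic
kernels it is. Our results have two parts.
\begin{enumerate}
\item \emph{Exact dimension.}
For all $1\le k<r\le N$ and a generic kernel of rank $r$, the dimension
of $V_k(L)$ is the maximum of $1$ and the right side of \eqref{eq:HY}
(Theorem~\ref{thm:dim}).
\item \emph{Global identifiability and stability.}
If $\binom Nk\ge N(N+1)/2$, the $k$-DPP of a generic kernel of rank
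$r>k$ determines it among all kernels of rank at most $r$, up to scale
and sign similarity, with a Lipschitz bound (Theorem~\ref{thm:global}).
For $r=N$ the threshold is necessary as well as sufficient.
\end{enumerate}

Three ideas are borrowed from rigidity theory. Reducing a generic rank
computation to a few small configurations is the strategy
of~\cite{LNPR25}. Comparing two generic solutions through a local
diffeomorphism goes back to Connelly~\cite{Con05}. Deriving global
uniqueness from local rigidity after the deletion of a vertex is
modeled on Tanigawa's theorem for graphs~\cite{Tan15}. We prove the
versions needed here directly.

% =====================================================================
\section{Principal minors and Schur complements}
% =====================================================================

We follow the notation of~\cite{HY26}. Put $\cY:=\{1,\dots,N\}$, fix
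$1\le k\le N-1$, and let $\cX_k$ be the family of $k$-subsets of $\cY$.
A \emph{kernel} is a positive semidefinite element of the space
$\Sym(N)$ of real symmetric matrices. Define
\[
\pi(L):=(\det L_A)_{A\in\cX_k},\qquad
Z_k(L):=\sum_{A\in\cX_k}\det L_A,\qquad
P^k_L:=\pi(L)/Z_k(L),
\]
the last on the set $\cL_{N,k}$ of kernels with $Z_k(L)>0$. If $T_\pm$
denotes the group of diagonal sign matrices, then $P^k_{cDLD}=P^k_L$ for
$c>0$ and $D\in T_\pm$.

Let $K_k(L)\subseteq\Sym(N)$ be the null space of the differential
$d\pi_L$. When all principal $k$-minors are positive, the null space of
the score $H\mapsto\frac{d}{dt}\log P^k_{L+tH}|_{t=0}$, and hence of the
Fisher information, is
\begin{equation}
V_k(L)=\{H:\tr(L_A^{-1}H_A)\text{ is constant on }\cX_k\}
=\R L\oplus K_k(L).
\label{eq:V}
\end{equation}

The kernels of rank $r$ form a smooth manifold $\cM_r$ of dimension
$Nr-\binom r2$. Its closure is
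$\overline{\cM}_r=\{WW^\top:W\in\R^{N\times r}\}$, and its tangent space
at $L$ is
\[
\cT_L=\{EL+LE^\top:E\in\R^{N\times N}\}
=\{H\in\Sym(N):x^\top Hy=0\text{ for all }x,y\in\ker L\}.
\]
A property holds for a \emph{generic kernel of rank $r$} if it holds on
a nonempty set $\{L\in\cM_r:f(L)\ne0\}$ with $f$ a polynomial. It then
holds at $WW^\top$ for almost every $W$, and finitely many such
properties hold simultaneously for a generic kernel. Taking a minor for
$f$ gives the following principle.
\begin{itemize}
\item[(G)] If a matrix depending polynomially on $L$ has rank at least
$s$ at one kernel of rank at most $r$, then it has rank at least $s$ at
a generic kernel of rank $r$.
\end{itemize}
We also use standard facts about a nonempty semialgebraic set
$S$~\cite[Chapter~2]{BCR98}. It is a finite disjoint union of smooth
semialgebraic submanifolds, it has the dimension of its Zariski closure,
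$\dim(\overline S\setminus S)<\dim S$, and semialgebraic maps do not
increase its dimension. In particular, generic kernels avoid a
semialgebraic subset of $\cM_r$ exactly when its dimension is less than
$\dim\cM_r$.

Write $L_{-i}:=L_{\cY\setminus\{i\}}$. For invertible $L_A$, define the
Schur complement
\[
L/A:=L-L_{\cY,A}L_A^{-1}L_{A,\cY}.
\]
Its rows and columns in $A$ vanish, and we also regard it as a kernel on
$\cY\setminus A$. We abbreviate $L/\{i\}$ to $L/i$. If $L$ is generic of
rank $r$, then $L_{-i}$ and $L/i$ are generic of ranks $\min(r,N-1)$ and
$r-1$, because both operations are rational and reach every kernel of
the stated rank. The same applies to $L^{-1}$ when $r=N$.

A kernel of rank $r>k$ is \emph{in general position} if its principal
minors of order at most $r$ are positive and $(L/A)_{ij}\ne0$ for all
$A\in\cX_k$ and $i,j\notin A$. This is a generic property. Indeed,
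$(L/A)_{ij}$ is nonzero when the Gram vectors of $i$ and $j$ coincide
and lie outside the span of those of $A$.

We first collect the facts about Schur complements that will be used.
With $e_i$ the standard basis vectors, put
\[
E_{ij}:=e_ie_j^\top+e_je_i^\top,\qquad \xi_{ij}(L):=LE_{ij}L\in\cT_L .
\]

\begin{proposition}[Schur complements]
\label{prop:schur}
Let $L$ be a kernel of rank $r>k$ in general position.
\begin{enumerate}
\item[(a)] For $A\in\cX_k$ and $i,j\in\cY$, the derivative of $L/A$ in
the direction $\xi_{ij}(L)$ is $\xi_{ij}(L/A)$, and
\begin{equation}
\tr\bigl(L_A^{-1}\xi_{ij}(L)_A\bigr)=2L_{ij}-2(L/A)_{ij}.
\label{eq:xi}
\end{equation}
\item[(b)] Let $k\ge3$ and $J\subseteq\cY$, and suppose that
$\tr(L_A^{-1}H_A)$ is constant on the sets $A\in\cX_k$ that meet $J$.
For each $i\in J$, assume either that $K_{k-1}(L/i)=0$, or that
$H\in\cT_L$ and $K_{k-1}(L/i)\cap\cT_{L/i}=0$. If $J=\{i,j\}$ with
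$i\ne j$, then $H\in\R L+\R\,\xi_{ij}(L)$. If $|J|=3$, then $H\in\R L$.
\item[(c)] Let $r<N$, and let $M\in\cM_r$ have positive principal
$k$-minors. If $M/A=L/A$ for all $A\in\cX_k$, then $M=L$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $|A|\le k$, define $Q_A=Q_A(L)$ by $Q_Ax=x-L_{\cY,A}L_A^{-1}x_A$.
Then
\[
L/A=Q_AL=LQ_A^\top=Q_ALQ_A^\top,
\]
and $Q_A^\top$ is a projection onto $\Pi_A:=\{y:(Ly)_A=0\}$.
Differentiating the definition shows that the derivative of $L/A$ in a
direction $H$ is $Q_AHQ_A^\top$. Taking $H=LE_{ij}L$ gives the first
claim of (a). Both sides of \eqref{eq:xi} equal
$2L_{i,A}L_A^{-1}L_{A,j}$.

For (b), fix $i\in J$ and differentiate
$\det L_A=L_{ii}\det(L/i)_{A\setminus\{i\}}$ for $A\ni i$. This shows
that $Q_iHQ_i^\top\in V_{k-1}(L/i)$. If $H\in\cT_L$, this matrix also
lies in $\cT_{L/i}$, being the derivative of a curve of kernels of rank
$r-1$. Under either hypothesis, \eqref{eq:V} gives
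$Q_iHQ_i^\top=b_i(L/i)$ for some $b_i\in\R$. Thus the quadratic form
$H-b_iL$ vanishes on the hyperplane $\Pi_i=(Le_i)^\perp$. These
hyperplanes are distinct. As $L$ is positive semidefinite of rank at
least three, its form is nonzero on $\Pi_i\cap\Pi_j$, so all $b_i$ are
equal. A quadratic form that vanishes on two distinct hyperplanes is a
multiple of the product of their linear forms, and one that vanishes on
three is zero. This proves (b).

For (c), define a quadratic form on the range of $L$ by
$q_L(Ly):=y^\top Ly$, and define $q_M$ likewise. The range and this form
determine the pseudoinverse, and hence the kernel. Suppose that $x=Ly$
vanishes on some $A\in\cX_k$. Then $Q_A(L)^\top y=y$, so
\[
x=(L/A)y=(M/A)y=MQ_A(M)^\top y,\qquad q_M(x)=y^\top(M/A)y=q_L(x).
\]
By general position, any $r$ coordinates form a coordinate system on the
range of $L$. Let $f_1,\dots,f_r$ be the basis dual to the first $r$
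coordinates. Each $f_a$ has $r-1\ge k$ zero coordinates, and
$(f_a)_N\ne0$. Hence the two ranges agree, and $q:=q_L-q_M$ vanishes at
each $f_a$. For $a\ne b$, the vector $(f_b)_Nf_a-(f_a)_Nf_b$ also has
$r-1$ zero coordinates, so $q$ vanishes there too. The polar form of $q$
therefore vanishes at $(f_a,f_b)$, and $q=0$.
\end{proof}

\subsection{Six and seven items}

The threshold is first crossed between $N=6$ and $N=7$. The following
statements about these two sizes are the base of all later arguments.
They are proved by a short hand computation in
Appendix~\ref{app:small}.

\begin{proposition}[The smallest cases]
\label{prop:small}
Let $L$ be a generic $N\times N$ kernel of rank $r$.
\begin{enumerate}
\item[(a)] If $N=6$ and $r\ge4$, then $\dim K_3(L)=1$. If moreover
$r\le5$, then $K_3(L)\cap\cT_L=0$.
\item[(b)] Let $N=7$ and $r\ge4$, and let $I\subset\cY$ have four
elements. If $H^a\in K_3(L_{-a})$ for $a\notin I$ and
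$\sum_{a\notin I}(H^a)_I=0$, then every $H^a$ is zero. Moreover,
$K_3(L)=0$.
\item[(c)] If $N=7$ and $r\ge5$, then $K_4(L)=0$.
\end{enumerate}
\end{proposition}

% =====================================================================
\section{Identifiability threshold}
% =====================================================================

For $1\le k\le N-1$, the inequality $\binom Nk\ge N(N+1)/2$ is
equivalent to
\begin{equation}
N\ge7\quad\text{and}\quad 3\le k\le N-3 .
\label{eq:range}
\end{equation}
Indeed, in this range $\binom Nk\ge\binom N3>N(N+1)/2$, while the
inequality fails for $k\in\{1,2,N-2,N-1\}$ and for $(N,k)=(6,3)$. We
begin by turning \eqref{eq:HY} into an equality.

\begin{theorem}[Exact dimension]
\label{thm:dim}
Let $1\le k<r\le N$. For a generic kernel $L$ of rank $r$,
\[
\dim V_k(L)=\max\Bigl\{1,\ \frac{N(N+1)}2-\binom Nk+1\Bigr\}.
\]
Equivalently, $d\pi_L$ is injective on $\Sym(N)$ if \eqref{eq:range}
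holds, and is onto $\R^{\cX_k}$ otherwise.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:range} fails. Proposition~\ref{prop:small}(a)
covers $(N,k)=(6,3)$. In the other cases, each minor can be changed to
first order while the others stay fixed. For $k=1$ use $E_{ii}$. For
$k=2$ use $E_{ij}$, noting that $L_{ij}\ne0$ generically. For
$k\in\{N-1,N-2\}$ use $\xi_{ij}(L)-(2L_{ij}/k)L$, with $i=j$ in the
first case and $i\ne j$ in the second. By \eqref{eq:xi} and general
position, this direction changes exactly the minor indexed by
$\cY\setminus\{i,j\}$.

Under \eqref{eq:range} we prove $K_k(L)=0$ by induction on $N$. The case
$N=7$ is Proposition~\ref{prop:small}(b),(c). Let $N\ge8$ and
$H\in K_k(L)$. If $k\le N-4$, then $(N-1,k)$ satisfies
\eqref{eq:range}. Hence $H_{-i}\in K_k(L_{-i})=0$ for every $i$, and
$H=0$. If $k=N-3$, then $(N-1,k-1)$ satisfies \eqref{eq:range}, so
$K_{k-1}(L/i)=0$ for every $i$. Proposition~\ref{prop:schur}(b) gives
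$H\in\R L\cap K_k(L)=0$.
\end{proof}

Theorem~\ref{thm:dim} is local and does not exclude a distant kernel
with the same law. Our main result excludes such kernels at the same
threshold. Below, $\|\cdot\|$ is the Frobenius norm.

\begin{theorem}[Global identifiability and stability]
\label{thm:global}
Assume \eqref{eq:range}, let $k<r\le N$, and let $L$ be a generic kernel
of rank $r$. For every $M\in\cL_{N,k}$ of rank at most $r$,
\begin{equation}
P^k_M=P^k_L\quad\Longleftrightarrow\quad
M=cDLD\ \text{ for some }c>0,\ D\in T_\pm .
\label{eq:unique}
\end{equation}
Moreover, there is a constant $C_L<\infty$ such that every such $M$
satisfies
\begin{equation}
\min_{D\in T_\pm}\Bigl\|\frac{M}{\tr M}-\frac{DLD}{\tr L}\Bigr\|
\le C_L\,\bigl\|P^k_M-P^k_L\bigr\|_1 .
\label{eq:stable}
\end{equation}
If instead $1\le k\le N-1$ and \eqref{eq:range} fails, then near a
generic positive definite $L$ the kernels with law $P^k_L$ form a smooth
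manifold of dimension $N(N+1)/2-\binom Nk+1\ge2$.
\end{theorem}

\begin{proof}
If \eqref{eq:range} fails, $\pi$ is a submersion at $L$ by
Theorem~\ref{thm:dim}, and the set in question is the preimage of a ray.
This gives the last assertion. From now on assume \eqref{eq:range}, and
put $d:=\dim\cM_r$. In \eqref{eq:unique}, only the forward implication
needs proof.

\medskip\noindent
\emph{Step 1: a second solution extends to a local symmetry.}
Choose a nonempty set $\cG=\{X\in\cM_r:f(X)\ne0\}$, with $f$ a
polynomial, on which $X$ is in general position and $X$, $X_{-i}$ and
$X/i$ satisfy all conclusions of Proposition~\ref{prop:small} and
Theorem~\ref{thm:dim} that apply to their sizes and ranks. The map $\pi$
is an immersion on $\cG$, so it sends nonempty open subsets of $\cG$ to
sets of dimension $d$. Consequently,
\begin{equation}
\text{if $B$ is semialgebraic and $\dim B<d$, then $\pi(L)\notin B$ for
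generic $L$.}
\label{eq:avoid}
\end{equation}

Partition the $d$-dimensional set $\Sigma:=\pi(\overline{\cM}_r)$ into
finitely many smooth semialgebraic submanifolds $\Sigma_s$. Let $B$ be
the union of the $\Sigma_s$ of dimension less than $d$, all the sets
$\overline{\Sigma}_s\setminus\Sigma_s$, and
$\pi(\overline{\cM}_r\setminus\cG)$. Then $\dim B<d$, and we may assume
$\pi(L)\notin B$. In particular, $\Sigma$ is a smooth $d$-dimensional
manifold near $\pi(L)$.

Let $P^k_M=P^k_L$, and rescale $M$ so that $\pi(M)=\pi(L)$. By the choice
of $B$, both $L$ and $M$ lie in $\cG$. Hence $\pi:\cG\to\Sigma$ is a
local diffeomorphism at both points. Composing one branch with the
inverse of the other gives a diffeomorphism $\phi$ between neighborhoods
of $L$ and $M$ in $\cG$ such that
\begin{equation}
\phi(L)=M,\qquad \det\phi(X)_A=\det X_A\quad(A\in\cX_k).
\label{eq:phi}
\end{equation}
Steps 2 and 3 treat $k\le N-4$, and Step 4 treats $k=N-3$.

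\medskip\noindent
\emph{Step 2: for $k\le N-4$, the symmetry acts entry by entry.}
Fix Gram vectors of $L$ in $\R^r$. Let each $w_i$ range over a small cap
around the $i$th of them in the sphere $|w_i|^2=L_{ii}$. Let $W$ have
rows $w_i$, and put $\Psi(W):=\phi(WW^\top)$. For $y\perp w_a$, write
$\partial_{a,y}$ for the derivative with respect to $w_a$ in the
direction $y$. Moving $w_a$ does not affect minors that avoid $a$, so
\eqref{eq:phi} gives
\[
(\partial_{a,y}\Psi)_{-a}\in K_k(\Psi_{-a})\cap\cT_{\Psi_{-a}} .
\]
We claim that
\begin{equation}
(\partial_{a,y}\Psi)_{-a}=0\qquad\text{for all $a$ and all $y\perp w_a$.}
\label{eq:local}
\end{equation}
For $N\ge8$ this follows from Theorem~\ref{thm:dim} applied to
$(N-1,k)$. For $N=7$ we have $k=3$, and
Proposition~\ref{prop:small}(a) gives the claim if $r\le5$.

Suppose that $N=7$ and $r\ge6$. Take a four-element set $I\not\ni a$ and
a vector $y$ orthogonal to $w_a$ and to all $w_i$ with $i\in I$. Choose
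$\nu$ orthogonal to these $w_i$ with $\langle\nu,w_a\rangle=1$. The
skew-symmetric matrix $\Omega:=y\nu^\top-\nu y^\top$ annihilates $w_i$
for $i\in I$ and sends $w_a$ to $y$. Since $\Psi$ is invariant under
simultaneous rotation of the vectors,
\[
\sum_{b\notin I}\partial_{b,\Omega w_b}\Psi=0 .
\]
Proposition~\ref{prop:small}(b), applied at $\Psi$ with
$H^b=(\partial_{b,\Omega w_b}\Psi)_{-b}$, proves \eqref{eq:local} for
this $y$. Such vectors $y$ span $w_a^\perp$ as $I$ varies. To see this,
extend $w_a$ to a basis of $\R^r$ by $r-1$ other rows of $W$. The dual
basis vectors of these $r-1$ rows span $w_a^\perp$, and each is
orthogonal to $r-2\ge4$ of them. This proves \eqref{eq:local}.

Thus $\Psi_{ii}$ depends only on $w_i$, and $\Psi_{ij}$ only on
$(w_i,w_j)$. Rotation invariance makes $\Psi_{ii}$ constant. Since $w_i$
and $w_j$ are independent, their inner product is a submersion on the
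product of the two caps, and its level sets are locally the rotation
orbits. After shrinking the caps we obtain
\[
\Psi_{ii}=M_{ii},\qquad
\Psi_{ij}=g_{ij}(\langle w_i,w_j\rangle)\quad(i\ne j),
\]
with $g_{ij}=g_{ji}$ smooth near $L_{ij}$ and $g_{ij}(L_{ij})=M_{ij}$.

\medskip\noindent
\emph{Step 3: an entrywise symmetry is a sign similarity.}
For any symmetric $X$ near $L$ with the diagonal of $L$, let $g(X)$ be
the matrix with the diagonal of $M$ and off-diagonal entries
$g_{ij}(X_{ij})$. For a fixed $A\in\cX_k$, every such $X_A$ is the Gram
matrix of vectors in the caps, because $L_A$ is positive definite. Hence
\begin{equation}
\det g(X)_A=\det X_A\qquad(A\in\cX_k),
\label{eq:func}
\end{equation}
with no rank constraint on $X$.

Take distinct $i,j,l$ and a set $A\in\cX_k$ containing them, which is
possible because $k\ge3$. Put $U:=A\setminus\{i,j,l\}$, and vary only
$X_{ij},X_{il},X_{jl}$ from their values in $L$. Taking the Schur
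complement of the block $U$ shows that the mixed derivative of
$\det X_A$ in these three variables is $2\det L_U$, where
$\det L_\emptyset=1$. So \eqref{eq:func} gives
\[
g_{ij}'(X_{ij})\,g_{il}'(X_{il})\,g_{jl}'(X_{jl})\,\det M_U=\det L_U>0 .
\]
The three variables are independent, so each $g'_{ij}$ is a nonzero
constant $\alpha_{ij}$. Extend the $g_{ij}$ to affine functions on $\R$.
Then \eqref{eq:func} is a polynomial identity in the off-diagonal
entries.

Evaluate it at the diagonal part $X^0$ of $L$. The matrix $g(X^0)_A$ is
invertible. All first derivatives of $\det X_A$ in off-diagonal entries
vanish at $X^0$. As $\alpha_{ij}\ne0$, the off-diagonal cofactors of
$g(X^0)_A$ vanish, and so $g(X^0)_A$ is diagonal. Therefore
$g_{ij}(t)=\alpha_{ij}t$, and $\prod_{i\in A}M_{ii}/L_{ii}=1$ for every
$A$. Comparing sets that differ in one element shows that the positive
ratios $M_{ii}/L_{ii}$ are all equal, hence equal to $1$. The
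coefficients of $X_{ij}^2$ and $X_{ij}X_{il}X_{jl}$ in \eqref{eq:func}
now give
\[
\alpha_{ij}^2=1,\qquad \alpha_{ij}\alpha_{il}\alpha_{jl}=1 .
\]
Thus $M=DLD$ with $D=\mathrm{diag}(1,\alpha_{12},\dots,\alpha_{1N})$.

\medskip\noindent
\emph{Step 4: the case $k=N-3$.}
If $r=N$, then $M$ is invertible by Step 1. Jacobi's identity
$\det(L^{-1})_{\cY\setminus A}=\det L_A/\det L$ gives
$P^3_{M^{-1}}=P^3_{L^{-1}}$, and the case $k=3$ applies to the generic
kernel $L^{-1}$.

Let $r<N$. Take $X\in\cG$ near $L$ and $i\ne j$, and put $X':=\phi(X)$
and $H:=d\phi_X(\xi_{ij}(X))\in\cT_{X'}$. By \eqref{eq:xi} and
\eqref{eq:phi},
\begin{equation}
\tr\bigl((X'_A)^{-1}H_A\bigr)=2X_{ij}-2(X/A)_{ij},
\label{eq:transport}
\end{equation}
which is constant on the sets $A$ meeting $\{i,j\}$.
Proposition~\ref{prop:schur}(b) applies at $X'$. Its hypothesis follows
from Theorem~\ref{thm:dim} if $N\ge8$, and from
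Proposition~\ref{prop:small}(a) if $N=7$, where $r-1\in\{4,5\}$. Hence
\begin{equation}
d\phi_X(\xi_{ij}(X))\in c_{ij}(X)\,\xi_{ij}(X')+\R X'
\label{eq:push}
\end{equation}
for some scalar $c_{ij}(X)=c_{ji}(X)$. Substitute this in
\eqref{eq:transport}, use \eqref{eq:xi} at $X'$, and subtract the same
equation for a set containing $i$. The result is
\begin{equation}
(X/A)_{ij}=c_{ij}(X)\,(X'/A)_{ij}\qquad(A\in\cX_k).
\label{eq:offdiag}
\end{equation}
In particular $c_{ij}(X)\ne0$. Write $c_{ij}:=c_{ij}(L)$.

We next compare diagonal entries. For distinct $i,j,l,m$, let
$A:=\cY\setminus\{i,j,l\}$ and $\tilde A:=\cY\setminus\{i,j,m\}$, and
put $S:=L/A$ and $S':=M/A$. The function
\[
R(X):=\log\bigl|(X/A)_{ij}/(X/\tilde A)_{ij}\bigr|
\]
is invariant under scaling, and $R\circ\phi=R$ by \eqref{eq:offdiag}.
Differentiate this identity at $L$ along $\xi_{il}(L)$, using
\eqref{eq:push} and Proposition~\ref{prop:schur}(a). The denominator
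contributes nothing because $l\in\tilde A$, and we obtain
\[
S_{il}+\frac{S_{ii}S_{jl}}{S_{ij}}
=c_{il}\Bigl(S'_{il}+\frac{S'_{ii}S'_{jl}}{S'_{ij}}\Bigr).
\]
By \eqref{eq:offdiag} and $\det L_A=\det M_A$, this reduces to
\begin{equation}
\frac{c_{ij}c_{il}}{c_{jl}}=\frac{S_{ii}}{S'_{ii}}
=\frac{\det L_{\cY\setminus\{j,l\}}}{\det M_{\cY\setminus\{j,l\}}}>0 .
\label{eq:diag}
\end{equation}
The last ratio does not depend on $i$. So, for fixed $i\ne m$, the
numbers $\rho_j:=c_{ij}/c_{mj}$ satisfy $\rho_j\rho_l=1$ for all
distinct $j,l\notin\{i,m\}$. There are at least three such indices,
whence $\rho_j^2=1$. All $|c_{ij}|$ therefore have a common value $c$.
By \eqref{eq:diag}, the products $c_{ij}c_{il}c_{jl}$ are positive, so
$c_{ij}=c\,D_{ii}D_{jj}$ for some $D\in T_\pm$. Equations
\eqref{eq:offdiag} and \eqref{eq:diag} now say that $L/A=(cDMD)/A$ for
every $A\in\cX_k$. Proposition~\ref{prop:schur}(c) gives $L=cDMD$, and
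\eqref{eq:unique} is proved.

\medskip\noindent
\emph{Step 5: stability.}
We must rule out kernels whose laws approach $P^k_L$ while their
normalizing constants tend to zero. Let
\[
\Theta:=\{M\in\overline{\cM}_r\cap\cL_{N,k}:\tr M=1\},\qquad
\Gamma:=\{(M,P^k_M):M\in\Theta\}.
\]
The set $\Gamma$ is bounded and semialgebraic of dimension $d-1$. Hence
\[
\overline\Gamma\setminus\Gamma=\{(M,P)\in\overline\Gamma:Z_k(M)=0\}
\]
is compact of dimension at most $d-2$, and so is its projection $F$ to
the second factor. Applying \eqref{eq:avoid} to the cone over $F$, we
may assume $P^k_L\notin F$.

Normalize $\tr L=1$. If \eqref{eq:stable} fails, there are
$M_n\in\Theta$ with
\[
\min_D\|M_n-DLD\|>n\,\|P^k_{M_n}-P^k_L\|_1 .
\]
The left side is bounded, so $P^k_{M_n}\to P^k_L$. Pass to a subsequence
with $M_n\to M$. Since $P^k_L\notin F$, we have $(M,P^k_L)\in\Gamma$,
and \eqref{eq:unique} gives $M=DLD$ for some $D$. Replacing $M_n$ by
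$DM_nD$, we may assume $M_n\to L$. Near $L$, the set $\Theta$ is a smooth
manifold. The map $M\mapsto P^k_M$ is an immersion on it at $L$, because
$V_k(L)=\R L$ contains no nonzero traceless matrix. An immersion has a
local Lipschitz inverse, which contradicts the choice of $M_n$.
\end{proof}

The smallest identifiable case is $(N,k)=(7,3)$, where $35$
probabilities determine a generic kernel with $28$ parameters up to
scale and signs. At $(6,3)$, exactly one further continuous parameter is
lost. Theorem~\ref{thm:global} also supplies the hypotheses of classical
likelihood theory, although the parameter set $\Theta$ of Step 5 is not
compact.

\begin{corollary}[Maximum likelihood]
Assume \eqref{eq:range}, and let $L$ be a generic kernel of rank $r>k$,
rescaled to have trace one. Given $n$ independent draws from $P^k_L$,
almost surely the likelihood attains its maximum on $\Theta$ for all
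large $n$. Let $\hat L_n$ be a measurable maximizer, replaced by its sign
conjugate nearest to $L$. Then $\hat L_n\to L$ almost surely, and
$\sqrt n(\hat L_n-L)$ converges in law to the centered Gaussian on
$\{H\in\cT_L:\tr H=0\}$ whose covariance is the inverse of the Fisher
information on that space.
\end{corollary}

\begin{proof}
Let $\hat P_n$ be the empirical law, and let $P_n$ be any maximizer of
the likelihood over the compact closure of $\{P^k_M:M\in\Theta\}$. Then
$\mathrm{KL}(\hat P_n\|P_n)\le\mathrm{KL}(\hat P_n\|P^k_L)\to0$ almost
surely, so $P_n\to P^k_L$ by Pinsker's inequality. The set $F$ of Step 5
is closed and does not contain $P^k_L$. Thus $P_n$ is eventually the law
of a kernel in $\Theta$, and \eqref{eq:stable} gives consistency. In a
chart of $\Theta$ at $L$, the probabilities are smooth and positive, and
the Fisher information is nonsingular by Theorem~\ref{thm:dim}. In such
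a model, a consistent maximum likelihood estimator is asymptotically
normal with the inverse Fisher information as
covariance~\cite[Theorem~5.39]{vdV98}. The delta method transfers this
from the chart to $\Theta$.
\end{proof}

\begin{example}[Genericity and the rank condition are needed]
The following family extends the equicorrelated example of~\cite{HY26}.
Let $\Delta$ be a positive diagonal matrix and let $a_1,\dots,a_N>0$.
For $t>1/(k\min_ia_i)$, put $u_i(t):=\sqrt{ta_i-1/k}$ and
$L(t):=\Delta(I_N+u(t)u(t)^\top)\Delta$. Then
\[
\det L(t)_A=t\,\prod_{i\in A}\Delta_{ii}^2\,\sum_{i\in A}a_i
\qquad(A\in\cX_k),
\]
so the law does not depend on $t$. The ratio
$L(t)_{12}^2/(L(t)_{11}L(t)_{22})$ is strictly increasing in $t$, and it
is unchanged by scaling and sign similarity. Hence for no pair $(N,k)$
does \eqref{eq:unique} hold at every positive definite kernel.

If $W\in\R^{N\times k}$ has rank $k$ and $C$ is positive definite, then
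$\pi(WCW^\top)=\det(C)\,\pi(WW^\top)$. So for $k\ge2$,
\eqref{eq:unique} fails at every kernel of rank $r=k$.
\end{example}

% =====================================================================
\section{Conclusion}
% =====================================================================

For generic positive definite kernels, the dimension count of Hino and
Yano marks the exact boundary of identifiability. Below the threshold,
their lower bound is the dimension of an actual manifold of equivalent
kernels. Above it, conditioning a DPP on its cardinality loses only the
overall scale of the kernel. Uniqueness, Lipschitz stability and
asymptotic normality then hold in every model of rank $r>k$.

Our results do not describe the exceptional kernels or bound the
constant $C_L$ explicitly. For $r<N$, they compare $L$ only with kernels
of rank at most $r$. A description of the exceptional set, together with
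an estimate of $C_L$ in terms of the distance to it, would give explicit
sample sizes for learning $k$-DPP kernels.

% =====================================================================
\appendix
% =====================================================================

\section{Computations for six and seven items}
\label{app:small}

We prove Proposition~\ref{prop:small}. A symmetric matrix $H=(h_{ij})$
lies in $K_3(L)$ exactly when, for every triple $\{i,j,l\}$,
\begin{equation}
\sum\Bigl\{h_{ii}(L_{jj}L_{ll}-L_{jl}^2)
+2h_{jl}(L_{ij}L_{il}-L_{ii}L_{jl})\Bigr\}=0,
\label{eq:triple}
\end{equation}
where the sum runs over the three choices of the distinguished index $i$.

Let $I=\{1,2,3,4\}$. Let $L$ be the Gram matrix of $w_i=e_i\in\R^4$ for
$i\in I$ and further vectors $w_a=(w_{a1},\dots,w_{a4})$, and let
$H\in K_3(L)$. The triples inside $I$ give $h_{ii}+h_{jj}+h_{ll}=0$, so
$h_{ii}=0$ for $i\in I$. For distinct $i,j\in I$, the triple $\{i,j,a\}$
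then gives
\begin{equation}
h_{ij}w_{ai}w_{aj}=u^a_i+u^a_j,\qquad
u^a_i:=h_{ia}w_{ai}-h_{aa}/4 .
\label{eq:u}
\end{equation}
Hence $H_I$ satisfies, with $x=w_a$, the two linear equations
\[
\mathrm C(x):\quad
h_{12}x_1x_2+h_{34}x_3x_4=h_{13}x_1x_3+h_{24}x_2x_4
=h_{14}x_1x_4+h_{23}x_2x_3 .
\]

\medskip\noindent
\textbf{Case $N=6$, $k=3$.}
Take $w_5=(1,1,1,1)$ and $w_6=z=(1,-1,2,-2)$, so that $L_{55}=4$,
$L_{66}=10$ and $L_{56}=0$. By \eqref{eq:u}, $h_{ij}=u^5_i+u^5_j$, and
$\mathrm C(z)$ reads
\[
-(u^5_1+u^5_2)-4(u^5_3+u^5_4)=2\sum_iu^5_i=-2\sum_iu^5_i .
\]
Solving this and then \eqref{eq:u} for $a=6$, we find
\begin{equation}
u^5=(\alpha,-\alpha,\beta,-\beta),\qquad
u^6=(2\beta,-2\beta,2\alpha,-2\alpha)
\label{eq:ab}
\end{equation}
for some $\alpha,\beta\in\R$. Equation \eqref{eq:triple} for $\{i,5,6\}$
is
\[
(10-z_i^2)h_{55}+3h_{66}+2z_ih_{56}-20h_{i5}-8z_ih_{i6}=0,
\]
or equivalently $(5-z_i^2)h_{55}+h_{66}+2z_ih_{56}=20u^5_i+8u^6_i$. Its
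four instances are
\[
4h_{55}+h_{66}\pm2h_{56}=\pm(20\alpha+16\beta),\qquad
h_{55}+h_{66}\pm4h_{56}=\pm(16\alpha+20\beta).
\]
They force $h_{55}=h_{66}=0$, $\beta=-2\alpha$ and $h_{56}=-6\alpha$.
Thus $K_3(L)=\R H^*$, where
\[
H^*=\begin{pmatrix}
0&0&-1&3&1&-4\\
0&0&-3&1&-1&-4\\
-1&-3&0&0&-2&1\\
3&1&0&0&2&1\\
1&-1&-2&2&0&-6\\
-4&-4&1&1&-6&0
\end{pmatrix}.
\]
So $d\pi_L$ has the maximal rank $20$ at a kernel of rank four, and (G)
gives the first claim of (a).

The vectors $x=(1,1,1,1,-1,0)^\top$ and $x'=(1,-1,2,-2,0,-1)^\top$ span
$\ker L$, and $x^\top H^*x'=-6$. Hence $K_3(L)\cap\cT_L=0$. For rank
five, choose $x_0\in\ker L$ with $x_0^\top H^*x_0\ne0$ and a nonzero
$y\in\ker L$ orthogonal to $x_0$. For $\epsilon>0$, the kernel
$L^\epsilon:=L+\epsilon yy^\top$ has null space $\R x_0$. The linear map
\[
H\mapsto\bigl(d\pi_{L^\epsilon}(H),\,x_0^\top Hx_0\bigr)
\]
is injective at $\epsilon=0$, and therefore for small $\epsilon>0$. For
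such $\epsilon$ we have $K_3(L^\epsilon)\cap\cT_{L^\epsilon}=0$. Finally,
for $X\in\cM_r$, the condition $K_3(X)\cap\cT_X=0$ says that
$E\mapsto d\pi_X(EX+XE^\top)$ has rank $\dim\cM_r$. By (G) it holds
generically for $r=4$ and $r=5$. This proves (a).

\medskip\noindent
\textbf{Case $N=7$, $k=3$.}
Add $w_7=(1,1,1,-1)$. The solutions of $\mathrm C(w_5)$ and
$\mathrm C(w_6)$ are $h_{ij}=u^5_i+u^5_j$ with $u^5$ as in
\eqref{eq:ab}. On these, $\mathrm C(w_7)$ reads
$0=2(\alpha+\beta)=2(\beta-\alpha)$. So the three systems have only the
zero solution in common.

Now let $(w_5,w_6,w_7)$ vary in $\R^{12}$, and consider two conditions:
\begin{enumerate}
\item[(i)] $\mathrm C(w_5)$, $\mathrm C(w_6)$ and $\mathrm C(w_7)$ have
only the zero solution in common;
\item[(ii)] for each $a\in\{5,6,7\}$, the map $H\mapsto H_I$ is
injective on $K_3(L_{-a})$.
\end{enumerate}
Each asserts the injectivity of linear maps that depend polynomially on
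the three vectors. We have just seen that (i) holds at one point. For
each $a$, (ii) holds when the other two vectors are those of the
six-item example, since $H^*_I\ne0$. Hence some choice of the three
vectors satisfies (i) and (ii) together. Fix such a choice.

Let $H^a\in K_3(L_{-a})$ satisfy $\sum_a(H^a)_I=0$. Each $(H^a)_I$ has
zero diagonal and satisfies $\mathrm C(w_b)$ for $b\ne a$. It also
satisfies $\mathrm C(w_a)$, being minus the sum of the other two. By (i)
it is zero, and by (ii) $H^a=0$. We have shown that the linear map
\[
(H^5,H^6,H^7)\mapsto
\Bigl(\bigl(d\pi_{L_{-a}}(H^a)\bigr)_{a=5,6,7},\ \sum_a(H^a)_I\Bigr)
\]
is injective at a kernel of rank four. By (G) and relabeling, the first
claim of (b) follows for every $I$ and every $r\ge4$. For
$H\in K_3(L)$, apply it to $(H_{-5},H_{-6},-2H_{-7})$ to get $H=0$.

\medskip\noindent
\textbf{Case $N=7$, $k=4$.}
Let $L$ be the Gram matrix of $e_1,\dots,e_5\in\R^5$,
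$w_6=(1,1,1,1,1)$ and $w_7=z=(1,-1,2,-2,3)$, and let $H\in K_4(L)$. The
quadruples inside $\{1,\dots,5\}$ give $h_{ii}=0$ for $i\le5$. For a
triple $U\subset\{1,\dots,5\}$ and $a\in\{6,7\}$, the minor indexed by
$U\cup\{a\}$ gives
\[
h_{aa}-2\sum_{i\in U}h_{ia}w_{ai}
+2\sum_{\{i,j\}\subset U}h_{ij}w_{ai}w_{aj}=0 .
\]
With $v^a_i:=h_{ia}w_{ai}/2-h_{aa}/12$, this becomes
\[
\sum_{\{i,j\}\subset U}\bigl(h_{ij}w_{ai}w_{aj}-v^a_i-v^a_j\bigr)=0 .
\]
The inclusion matrix of pairs in triples of a five-element set is
invertible: after complementing the triples it is the adjacency matrix
of the Petersen graph, with eigenvalues $3$, $1$ and $-2$. Therefore
\begin{equation}
h_{ij}=v^6_i+v^6_j,\qquad h_{ij}z_iz_j=v^7_i+v^7_j
\qquad(1\le i<j\le5).
\label{eq:v}
\end{equation}

The kernel $L/5$ is the six-item example, with its last two items
relabeled $6$ and $7$. Its derivative along $H$ is the matrix $H'$ with
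entries $h'_{pq}=h_{pq}-L_{p5}h_{5q}-L_{q5}h_{5p}$. Since $h_{55}=0$, we
have $H'\in K_3(L/5)$, so $H'=\lambda H^*$ for some $\lambda$. As
$H'_I=H_I$, \eqref{eq:v} gives
\[
(v^6_1,\dots,v^6_4)=\lambda(1,-1,-2,2),\qquad
(v^7_1,\dots,v^7_4)=\lambda(-4,4,2,-2).
\]
For the pairs $\{i,5\}$, \eqref{eq:v} reads
$3z_i(v^6_i+v^6_5)=v^7_i+v^7_5$. Adding the equations for $i=1,2$ gives
$v^7_5=3\lambda$, and adding those for $i=3,4$ gives
$v^7_5=-12\lambda$. Hence $\lambda=0$, and then $H'=0$ and $v^6=v^7=0$.

It follows that $h_{ij}=0$ for $i,j\le5$, and that $h_{ia}=h'_{ia}=0$
for $i\le4$ and $a\in\{6,7\}$. The equations $v^a=0$ then give
$h_{aa}=h_{5a}=0$, and finally $h_{67}=h'_{67}=0$. So $K_4(L)=0$ at a
kernel of rank five, and (G) proves (c). \qed

\end{document}
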